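# How well can forgetful sellers do? Random recall and vanishing trembles in a posted-price game with heterogeneous buyers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic, risk-neutral sellers post prices to buyers whose valuation distribution is unknown. Each seller recalls each past transaction independently with probability $\rho$ and applies Bayes' rule as if nothing else had happened. She announces her best price up to a tremble of order $t^{-\kappa}$ in period $t$, where $\kappa>1$ may be arbitrarily large. The prior is any log-concave distribution, possibly infinite-dimensional, over uniformly smooth demand curves with interior sale probabilities and interior optimal prices. We prove that for every $\rho\in(0,1)$, almost surely, if true revenue has a single, nondegenerate critical point, then the revenue lost through period $T$ is eventually at most $\sqrt T$ times a fixed power of $\log T$. For one such prior, every pricing rule has expected loss of order at least $\sqrt T$. With $\rho=1$ and the same trembles, the loss can grow linearly. In this setting, any rate of random forgetting below one is a substitute for deliberate experimentation.

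JEL Classification Numbers: C73, D42, D83. Keywords: posted prices, limited memory, incomplete learning, regret.

## 1 Introduction

A seller who keeps charging one price learns how often that price is accepted. She does not learn whether a slightly different price would earn more. This is the source of incomplete learning. It affects sellers who optimize a discounted objective (Rothschild 1974; McLennan 1984; Easley and Kiefer 1988; Aghion et al. 1991), and sellers who optimize period by period (Lai and Robbins 1982; Harrison, Keskin and Zeevi 2012; den Boer and Zwart 2014). It is also not rare. Slivkins, Xu and Zuo (2025) characterize when greedy choice fails in finite models, and find that failure is common. In a Gaussian linear model, Kaji, Kandori and Yamamoto (2026) show that an optimizing seller with perfect memory almost surely ends with a wrong belief about the slope at regular parameters, for every discount factor below one.

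The usual remedy is deliberate experimentation. It can hold the revenue lost over $T$ periods to about $\sqrt T$, which is the best possible order (Kleinberg and Leighton 2003; Broder and Rusmevichientong 2012; Keskin and Zeevi 2014). But it requires someone to post prices that she believes are suboptimal.

Cotton (2005) suggests another remedy. His myopic sellers face buyers who share one valuation, and in one version of his game each seller observes each past transaction with probability $\rho$. He shows that the long-run price can then exceed the price reached under perfect information. It may still fall short of the valuation, and he gives no rate of convergence. He asks what happens when buyers are heterogeneous.

This paper answers that question for smooth demand. We keep Cotton's recall process and his assumption that sellers take recalled transactions at face value. We require a log-concave prior, but no parametric form. We also add trembles, which may vanish at any polynomial rate faster than $1/t$. Our main result is that, when true revenue has a single nondegenerate critical point, **every $\rho\in(0,1)$ holds the loss to $\sqrt T$, up to logarithmic factors.** Sellers who forget one transaction in a thousand thus attain the same exponent as the best experimenting firm. The guarantee is uniform over log-concave priors on the class of curves we consider.

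An example shows that neither forgetting nor trembles can be dropped. Without trembles, prices may never move. With trembles and perfect memory, they may converge to a wrong price. The trembles have a finite sum, and their only role is to make a few prices unequal. Forgetting then amplifies these differences geometrically until they reveal the slope of demand.

Several papers study related devices. The closest is Keskin and Zeevi (2018), who show that adaptively limiting memory can improve certainty-equivalence control in a model with one unknown parameter. Fudenberg, Lanzani and Strack (2026) characterize the limiting behavior of agents who recall random subsets of their experience, when action frequencies converge. Immorlica et al. (2020) obtain near-optimal regret over finitely many actions by showing agents carefully designed subhistories. Random resampling has also been proposed as a bandit algorithm (Eckles and Kaptein 2014), and Kveton et al. (2019) obtain guarantees for it by adding fictitious rewards. We know of no earlier near-optimal regret bound for myopic Bayesian choice on a random subsample under a nonparametric prior.

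The proof borrows two tools: the martingale approach to posterior concentration (Walker 2004; see also Ghosal, Ghosh and van der Vaart 2000), and the chain method for anti-concentration (Erdős 1945; Lubell 1966). The new steps are the amplification argument and a feedback between the location of prices and the complexity of learning.

Section 2 presents the model. Section 3 states the results and explains them. Section 4 concludes, and the proofs follow the references.

## 2 Model

In each period $t=1,2,\dots$ a new seller meets a new buyer and announces a price $p_t\in P=[l,u]$, where $0<l<u$. Valuations are independent draws from a fixed distribution, so a price $p$ is accepted with some probability $q^*(p)$. Let $a_t=1$ if $p_t$ is accepted and $a_t=0$ otherwise. For a demand curve $q$, expected revenue is $R_q(p)=p\,q(p)$. We write $R^*=R_{q^*}$.

Fix $\varepsilon\in(0,1/2)$ and $B>0$. Let $Q$ be the set of nonincreasing functions $q\in C^1(P)$ such that

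1. $\varepsilon\le q\le1-\varepsilon$;
2. $|q'|\le B$, and $q'$ is $B$-Lipschitz;
3. $R_q'(l)\ge\varepsilon$ and $R_q'(u)\le-\varepsilon$.

The set $Q$ is convex and compact in $C^1(P)$. For $q\in Q$, marginal revenue $R_q'$ is Lipschitz with constant $B_1=(2+u)B$. Every maximizer of $R_q$ therefore solves $R_q'=0$ and lies at least $\varepsilon/B_1$ from the ends of $P$.

Nature draws $q^*$ from a Borel distribution $\pi$ on $Q$. Sellers may disagree about it. Seller $t$ has a prior $\pi_t$, fixed in advance, whose density with respect to $\pi$ lies between $1/A$ and $A$ for a constant $A\ge1$.

Seller $t$ recalls the transactions $(p_i,a_i)$ with $i\in S_t$. Each $i<t$ belongs to $S_t$ with probability $\rho$, independently of everything else. Let $f_q(p,1)=q(p)$ and $f_q(p,0)=1-q(p)$. If she recalls the set $S$, her posterior is

$$\pi_{t,S}(dq)\ \propto\ \pi_t(dq)\prod_{i\in S}f_q(p_i,a_i).$$

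As in Cotton (2005), she draws no inference about forgotten transactions from the prices she recalls. Her intended price $\hat p_t$ is the smallest maximizer of $\int R_q(p)\,\pi_{t,S_t}(dq)$. The posterior mean curve belongs to $Q$, so her expected marginal revenue at $\hat p_t$ is zero.

As in evolutionary models such as Young (1993), choices are subject to small mistakes. The announced price is

$$p_t=\hat p_t+\eta_t,$$

where the trembles $\eta_t$ are independent and uniform on $[-\gamma t^{-\kappa},\gamma t^{-\kappa}]$. Here $\kappa>1$ and $0<\gamma\le\varepsilon/B_1$ are arbitrary. We call $l,u,\varepsilon,B,A,\rho,\gamma,\kappa$ the *primitives*.

## 3 Analysis

We first define the measure of performance and the two assumptions behind the main result. We then treat perfect recall and random recall in turn, and compare the latter with deliberate experimentation.

### 3.1 Regret, Regular Demand and Log-Concave Priors

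The *regret* through period $T$ is the expected revenue lost relative to the monopoly price:

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{p\in P}R^*(p)-R^*(p_t)\Big).$$

**Definition 1** *A curve $q\in Q$ is **$\lambda$-regular** if there is a price $x$ with $R_q'(x)=0$ and $|R_q'(p)|\ge\lambda|p-x|$ for all $p\in P$. It is **regular** if it is $\lambda$-regular for some $\lambda>0$.*

Strongly concave revenue is regular. So is any twice continuously differentiable revenue function with a single critical point, at which its second derivative is negative. For a $\lambda$-regular curve, $x$ is the monopoly price and

$$\tfrac{\lambda}{2}(p-x)^2\le R_q(x)-R_q(p)\le\tfrac{B_1}{2}(p-x)^2. \tag{1}$$

Only the true curve will need to be regular. Sellers may entertain revenue functions with many peaks.

**Definition 2** *The distribution $\pi$ is **log-concave** if its image under every continuous linear map from $C^1(P)$ to a Euclidean space is a log-concave measure.*

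One example is a Gaussian measure on $C^1(P)$ conditioned on a closed convex subset of $Q$ of positive probability (see Borell 1974). Another is the law of a series with independent uniform coefficients that converges in $C^1(P)$ and takes values in $Q$. A third is the uniform distribution on a convex set of linear or polynomial curves in $Q$. The sellers' own priors need not be log-concave, since they may differ from $\pi$ by a bounded factor.

### 3.2 Perfect Recall

Let $P=[1/4,3/4]$, and let nature and all sellers use the prior

$$q_\beta(p)=\tfrac12-\beta\big(p-\tfrac12\big),\qquad \beta\text{ uniform on }[0.9,1.1]. \tag{2}$$

This prior is log-concave. Its curves lie in $Q$ for $\varepsilon=0.2$ and $B=1.1$, and they are all $1.8$-regular. The monopoly price is $\frac14+\frac1{4\beta}$, which almost surely differs from $1/2$.

**Proposition 3** *Consider the prior (2).*

*(i) Let $\rho=1$. There is a constant $C_\kappa$ such that, with probability at least $1-C_\kappa\sqrt\gamma$, prices converge to $1/2$ and $\mathrm{Reg}_T/T$ converges to a positive limit.*

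*(ii) If trembles are removed, then every seller announces $1/2$, whatever the value of $\rho$.*

All curves in (2) cross at $1/2$, so transactions at that price are uninformative. This is the type of trap studied by McLennan (1984) and by Harrison, Keskin and Zeevi (2012). Part (i) says that small trembles are unlikely to release sellers with perfect recall. Part (ii) shows why a result for all log-concave priors needs some perturbation.

### 3.3 Random Recall

The main result says that such traps disappear as soon as $\rho<1$. Probabilities refer to both the draw of $q^*$ and the play of the game.

**Theorem 4** *Let $0<\rho<1$ and $\lambda>0$. There is a $T_0$, depending only on $\lambda$ and the primitives, such that for every log-concave $\pi$ and every $T\ge T_0$,*

$$\Pr\Big(q^*\text{ is }\lambda\text{-regular and }\sum_{t=1}^T(p_t-x)^4>(\log T)^{97}\Big)\le T^{-3/2}, \tag{3}$$

*where $x$ is the true monopoly price. Consequently:*

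*(i) Almost surely on the event that $q^*$ is regular, $\mathrm{Reg}_T\le\sqrt T(\log T)^{49}$ for all large $T$.*

*(ii) If $\pi$-almost every curve is $\lambda$-regular, then $\mathbb E\,\mathrm{Reg}_T\le\sqrt T(\log T)^{49}$ for all $T\ge T_0$.*

In particular, the number of sellers among the first $T$ who miss the monopoly price by a fixed margin grows at most like a power of $\log T$.

The reasoning runs as follows. Suppose prices cluster near a wrong price $z$. A seller who chooses $z$ expects marginal revenue there to be zero, although it is not. Her posterior still gives some weight to curves near the truth. Because log-concave distributions have thin tails, this is possible only if she remains uncertain about marginal revenue at $z$. The many transactions near $z$ tell her the level of demand, so her uncertainty concerns the slope.

Now take two past sales at slightly different prices near $z$. A seller who recalls only the sale at the higher price thinks demand is a little flatter than a seller who recalls only the other. Recall is random, so over many such pairs these effects add up like a random walk. Once there are enough pairs, the prices that sellers announce are more dispersed than the prices they recall. The dispersion doubles again and again, and a logarithmic number of doublings makes the initial size of the trembles irrelevant. Eventually the dispersion reveals the slope, and sellers leave. Under perfect recall, sellers see the same evidence, and this source of disagreement is absent.

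One more idea is needed for infinite-dimensional priors. Learning a whole curve is slow, and slow learning would weaken the first step above. But as long as prices concentrate near $x$, the data probe fine details of the curve only near $x$. The learning problem then has polylogarithmic complexity. That in turn keeps prices concentrated, and the proof closes this loop by induction over time.

### 3.4 Comparison with Deliberate Experimentation

No rule can improve the exponent $1/2$ in Theorem 4(ii). Bounds of this kind are known (Kleinberg and Leighton 2003; Broder and Rusmevichientong 2012; Keskin and Zeevi 2014). We record a version for one fixed prior that meets our assumptions, and prove it by the standard two-point method.

**Proposition 5** *Let $P=[1/4,3/4]$ and $q^*(p)=\alpha-\beta(p-\frac12)$, with $(\alpha,\beta)$ uniform on $[0.49,0.51]\times[0.9,1.1]$. There is a $c>0$ such that, for all large $T$, every pricing rule has $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt T$. This includes rules that know the prior and the horizon, recall everything, and randomize.*

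### 3.5 Implications for a Firm

Think of the sellers as a firm's agents, as Cotton does. The firm can implement random recall by giving each agent a fresh random sample of its sales records. To do so it needs to know neither the horizon, the true demand curve, nor the agents' priors.

**Corollary 6** *Let $0<\rho<1$, and let $\pi$ be log-concave with almost every curve regular. Then*

$$\frac1T\sum_{t\le T}p_ta_t\to\max_{p}R^*(p)\quad\text{almost surely,}$$

*and no pricing rule earns more in the long run. Under the prior (2) with $\gamma$ small enough, expected average revenue is strictly higher with this $\rho$ than with perfect recall, for all large $T$.*

## 4 Concluding Remarks

With heterogeneous buyers, smooth regular demand and a log-concave prior, forgetting does more than occasionally raise revenue. Together with vanishing trembles, it leads myopic sellers to the monopoly price at the optimal polynomial rate.

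The result is asymptotic. We have not optimized the power of the logarithm, and the bound says nothing at realistic horizons. Three questions remain open. The first is whether log-concavity can be dropped. The second is whether trembles are unnecessary for generic priors. The third is what happens when sellers infer forgotten transactions from recalled prices. Such inference would reduce the disagreement on which our argument relies.

## 5 Proofs

### 5.1 Proof of Proposition 3

A seller whose posterior mean slope is $\bar\beta$ intends the price $\frac14+\frac1{4\bar\beta}$. This equals $1/2$ under the prior, and transactions at $1/2$ leave the prior unchanged. Part (ii) follows by induction.

For (i), let $\bar\beta_t$ and $v_t$ be the posterior mean and variance in period $t$. Put

$$y_t=\bar\beta_t-1,\qquad \bar q_t=q_{\bar\beta_t}(p_t),\qquad e_t=\frac{a_t-\bar q_t}{\bar q_t(1-\bar q_t)}.$$

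Since $\rho=1$, the seller's posterior is the true conditional law of $\beta$. Given the past and $\eta_t$, the variable $e_t$ therefore has mean zero and variance at least $4$. Also $|e_t|<5$ and $v_t\le0.01$. Bayes' rule gives $y_{t+1}=y_t-v_te_t(p_t-\frac12)$. Substituting $p_t-\frac12=-y_t/(4\bar\beta_t)+\eta_t$ yields

$$y_{t+1}=y_t\Big(1+\frac{v_te_t}{4\bar\beta_t}\Big)-v_te_t\eta_t.$$

Let $\tau$ be the first $t$ with $\sum_{i\le t}|p_i-\frac12|>1$. One observation at price $p$ changes the likelihood ratio of any two slopes by a factor of at most $\exp|p-\frac12|$. For $t\le\tau$, the posterior density is thus at least $e^{-1}$ times the prior density, and $v_t\ge v_1/e$.

Put $b=\frac12(1+1/\kappa)$, so that $\frac12<b<1$ and $b\kappa>1$. The function $s\mapsto(1+s)^b$ is strongly concave on $[-\frac12,\frac12]$, and $|\cdot|^b$ is subadditive. Hence, for some $c\in(0,1)$ depending only on $\kappa$,

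$$\mathbb E\big[|y_{t+1}|^b;\ t+1\le\tau\big]\le(1-c)\,\mathbb E\big[|y_t|^b;\ t\le\tau\big]+(\gamma t^{-\kappa})^b.$$

Sum over $t$, using $y_1=0$ and $|p_t-\frac12|\le|y_t|^b+|\eta_t|$. This gives $\mathbb E\sum_{t\le\tau}|p_t-\frac12|\le C_\kappa\sqrt\gamma$. By Markov's inequality, $\Pr(\tau<\infty)\le C_\kappa\sqrt\gamma$. If $\tau=\infty$, then $p_t\to1/2$, and this price is suboptimal unless $\beta=1$. ■

### 5.2 Proof of Theorem 4

We use two facts about log-concave probability measures on Euclidean spaces.

* **(F1)** Log-concavity is preserved by linear maps, and by multiplying by a bounded log-concave function and renormalizing (Prékopa 1973; Borell 1975).
* **(F2)** If a real random variable $X$ has a log-concave law with standard deviation $s$, then $\Pr(|X-\mathbb EX|>ks)\le e^{1-k}$ for $k\ge1$ (Lovász and Vempala 2007).

Below, $c$ and $C$ are positive constants that depend only on $\lambda$ and the primitives, and that may change from line to line. The horizon $T$ is always large enough in terms of these constants. Put

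$$L=\log T,\qquad h=T^{-1/4},\qquad H=L^{22},\qquad\theta=L^{-19}.$$

#### A partition of the demand curves

For $y\in P\cap(l+h\mathbb Z)$, let $r_y(p)=\max\{|p-y|,h\}$. Cut $P$ at $y$ and at the points $y\pm2^jh$, $j\ge0$. Divide each piece into $\lceil1/\theta\rceil$ equal intervals. This gives at most $CL^{20}$ intervals, and the one containing $p$ has length at most $\theta r_y(p)$.

Put two curves in the same *cell* if they have the same values of $\lfloor Tq\rfloor$ and $\lfloor Tq'\rfloor$ at all endpoints of these intervals. There are at most $N=\exp(CL^{21})$ cells. Derivatives are $B$-Lipschitz and $1/T\le\theta^2h^2$. Hence two curves in one cell satisfy, for all $p$,

$$|q'(p)-\tilde q'(p)|\le C\theta r_y(p),\qquad|q(p)-\tilde q(p)|\le C\theta^2r_y(p)^2. \tag{4}$$

Call $q^*$ *typical* if, for every $y$, its cell has $\pi$-measure at least $T^{-2}/N$. There are at most $CT^{1/4}$ values of $y$, so $q^*$ is atypical with probability at most $CT^{-7/4}$.

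From now on, fix a typical $\lambda$-regular $q^*$ and condition on it. Choose $y$ with $|y-x|\le h$, and use the corresponding partition. Cells of measure zero are ignored, and $\mathcal C^*$ is the cell of $q^*$. Define

$$r(p)=\max\{|p-x|,h\},\qquad W_t=\sum_{i<t}r(p_i)^4.$$

Since $r_y\le2r$, (4) also holds with $r$ in place of $r_y$. Call period $t$ *controlled* if $W_t\le L^{97}$. Period 1 is controlled, and every period before a controlled period is controlled. We will show that, with high probability, period $T+1$ is controlled.

Let $\mathcal F_t$ denote everything that happens before period $t$. We write $\mathbb E_S$ and $\mathrm{sd}_S$ for mean and standard deviation when $q$ is drawn from $\pi_{t,S}$.

#### What sellers believe

**Lemma 7** *For each $t\le T$ there is a family of **good** subsets of $\{1,\dots,t-1\}$, determined by $\mathcal F_t$, such that $\Pr(S_t\text{ is not good})\le2T^{-8}$. If $t$ is controlled and $S$ is good, then:*

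*(a) $\displaystyle\mathbb E_S\sum_{i<t}\big(q(p_i)-q^*(p_i)\big)^2\le H$.*

*(b) If $z\in P$, $|z-x|\ge h/2$ and $|\mathbb E_SR_q'(z)|\le\lambda|z-x|/4$, then $\mathrm{sd}_S\big(R_q'(z)\big)\ge|z-x|/H$.*

The sum in (a) includes the transactions that the seller has forgotten.

**Proof.** For a cell $\mathcal C$, let $\mathcal C(p)$ be the smallest closed interval containing $\{q(p):q\in\mathcal C\}$. By (4), the length of $\mathcal C(p_i)$ is at most $e_i=C\theta^2r(p_i)^2$. Define

$$\ell_S(q)=\prod_{i\in S}\frac{f_q(p_i,a_i)}{f_{q^*}(p_i,a_i)},\qquad Z_S(\mathcal C)=\int_{\mathcal C}\ell_S\,d\pi,$$

$$D(\mathcal C)=\sum_{i<t}\mathrm{dist}\big(q^*(p_i),\mathcal C(p_i)\big)^2,\qquad V=\sum_{i<t}e_i^2.$$

For $i=1,\dots,t-1$ in turn, reveal $p_i$, and then reveal $a_i$ and whether $i\in S_t$. Given what came before, these last two variables are independent, with success probabilities $q^*(p_i)$ and $\rho$.

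If $i\in S_t$, then $Z(\mathcal C)$ is multiplied by the likelihood ratio of $a_i$ under a success probability $\tilde q\in\mathcal C(p_i)$ against $q^*(p_i)$. Here $\tilde q$ is determined before $a_i$ is revealed. The square root of this ratio has expectation at most $1-(\tilde q-q^*(p_i))^2/4$. Averaging also over whether $i\in S_t$, and iterating over $i$, we get

$$\mathbb E\big[Z_{S_t}(\mathcal C)^{1/2}e^{\rho D(\mathcal C)/4}\big]\le1.$$

For $q\in\mathcal C^*$, the conditional expectation of $f_{q^*}(p_i,a_i)/f_q(p_i,a_i)$ is

$$1+\frac{(q(p_i)-q^*(p_i))^2}{q(p_i)(1-q(p_i))}\le\exp(2e_i^2/\varepsilon).$$

Hence $\mathbb E[\ell_{S_t}(q)^{-1}e^{-2V/\varepsilon}]\le1$. Averaging over $q\in\mathcal C^*$ and applying Jensen's inequality gives

$$\mathbb E\big[\pi(\mathcal C^*)\,Z_{S_t}(\mathcal C^*)^{-1}e^{-2V/\varepsilon}\big]\le1.$$

Call $S$ good if

$$\sum_{\mathcal C}Z_S(\mathcal C)^{1/2}e^{\rho D(\mathcal C)/4}\le NT^8\quad\text{and}\quad Z_S(\mathcal C^*)\ge\pi(\mathcal C^*)e^{-2V/\varepsilon}T^{-8}.$$

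The probability bound follows from Markov's inequality.

Now let $t$ be controlled and $S$ good. Then $V\le C\theta^4L^{97}=CL^{21}$. Squaring the first condition gives $\sum_{\mathcal C}Z_S(\mathcal C)e^{\rho D(\mathcal C)/2}\le e^{CL^{21}}$. The second condition and typicality give $Z_S(\mathcal C^*)\ge e^{-CL^{21}}$. So the probability measure $\mu\propto\ell_S\,\pi$ satisfies

$$\mu(\mathcal C^*)\ge e^{-CL^{21}},\qquad\sum_{\mathcal C}\mu(\mathcal C)e^{\rho D(\mathcal C)/2}\le e^{CL^{21}}. \tag{5}$$

The seller's posterior has density between $A^{-2}$ and $A^2$ with respect to $\mu$.

(a) By (5) and Jensen's inequality, $\sum_{\mathcal C}\mu(\mathcal C)D(\mathcal C)\le CL^{21}$. For $q\in\mathcal C$, the sum in (a) is at most $2D(\mathcal C)+2V$. Its expectation under $\pi_{t,S}$ is therefore at most $CL^{21}\le H$.

(b) Let $X=R_q'(z)$. The vector $(X,(q(p_i))_{i\in S})$ is linear in $q$, and the likelihood is a log-concave function of this vector. By (F1), $X$ has a log-concave law under $\mu$. Let $m_0$ and $s_0$ be its mean and standard deviation. The density bounds give

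$$|\mathbb E_SX-m_0|\le A^2s_0,\qquad\mathrm{sd}_S(X)\ge s_0/A.$$

By (F2) and (5), some $q\in\mathcal C^*$ has $|X-m_0|\le CL^{21}s_0$. By (4), this $q$ also has

$$|X-R^{*\prime}(z)|\le C\theta r(z)\le\lambda|z-x|/4.$$

Regularity and the hypothesis of (b) then give $|X-\mathbb E_SX|\ge\lambda|z-x|/2$ at this $q$. Thus $\lambda|z-x|/2\le CL^{21}s_0$, and $\mathrm{sd}_S(X)\ge c|z-x|/L^{21}\ge|z-x|/H$. ■

#### A likely event

Let $d_1$ be the largest power of $2$ not exceeding $T^{-\kappa-1}$. A dyadic interval is a set of the form $[k2^{-j},(k+1)2^{-j})$. Let $\Omega$ be the event that the following three statements hold.

* **(Ω1)** $S_t$ is good for every $t\le T$.
* **(Ω2)** $\Pr(S_t\text{ is not good}\mid\mathcal F_t)\le T^{-3}$ for every $t\le T$.
* **(Ω3)** For every dyadic interval $U$ that meets $P$ and has length in $[d_1,1]$, and all $s\le s'\le T$,

$$\#\{t\in[s,s']:p_t\in U\}\le2\sum_{t=s}^{s'}\Pr(p_t\in U\mid\mathcal F_t)+CL.$$

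By Lemma 7 and Markov's inequality, (Ω1) and (Ω2) fail with probabilities at most $2T^{-7}$ and $2T^{-4}$. For (Ω3), the exponential of the count minus twice the sum is a supermartingale in $s'$. There are at most $T^C$ triples $(U,s,s')$, so a suitable constant makes the failure probability at most $T^{-2}$.

A *scale* is a number $\Delta=2^jh\le u-l$ with $j\ge0$ an integer. With each scale we associate

$$\delta=\frac{\Delta}{HL},\qquad K=\Big\lceil\frac{L^3H^4}{\Delta^4}\Big\rceil,\qquad n=\lceil L^2K\rceil.$$

#### Random recall disperses prices

**Lemma 8** *Let $t\le T$ be controlled, and suppose (Ω2) holds at $t$. Let $\Delta$ be a scale, let $0<d\le2\delta$, and let $z\in P$ satisfy $|z-x|\ge\Delta/2$. Suppose the periods before $t$ contain $K$ disjoint pairs $(i,j)$ with*

$$a_i=a_j,\qquad p_j-p_i\ge d,\qquad p_i,p_j\in[z-7\delta,z+7\delta].$$

*Then $\Pr(|\hat p_t-z|\le2d\mid\mathcal F_t)\le CL^{-3/2}$.*

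**Proof.** The history is fixed, and only $S_t$ is random. Let $X=R_q'(z)$, $\Phi(S)=\mathbb E_SX$ and $v=L^2\delta^2$. Put $d'=2B_1d$. If $|\hat p_t-z|\le2d$, the first-order condition gives $|\Phi(S_t)|\le d'$. We bound the probability of this event.

In a pair $(i,j)$, call $j$ *favorable* if both prices were accepted, and call $i$ favorable if both were rejected. Suppose $S$ contains only the unfavorable member of some pair. Let $S'$ be obtained by exchanging it for the favorable member. We claim that

$$|\Phi(S')-\Phi(S)|\le C\delta\quad\text{always}, \tag{6}$$

$$\Phi(S')-\Phi(S)\ge cvd\quad\text{if }S\text{ is good and }|\Phi(S)|\le\lambda\Delta/8. \tag{7}$$

Let $a$ be the pair's common outcome, and put $\sigma=2a-1$. For $p\in[p_i,p_j]$, define the probability measure

$$\nu_p(dq)\propto f_q(p,a)\,\pi_{t,S\cap S'}(dq),$$

and let $g(p)=\int X\,d\nu_p$. Then

$$\Phi(S')-\Phi(S)=\sigma\big(g(p_j)-g(p_i)\big),\qquad g'(p)=\mathrm{Cov}_{\nu_p}\Big(X,\ \frac{\sigma q'(p)}{f_q(p,a)}\Big).$$

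The covariance is bounded, which proves (6).

Now assume the conditions in (7). Lemma 7(b) gives $\mathrm{sd}_S(X)\ge\Delta/(2H)=L\delta/2$. The $2K$ paired prices lie within $7\delta$ of $z$, so Lemma 7(a) gives

$$\mathbb E_S\big(q(z)-q^*(z)\big)^2\le H/K+C\delta^2\le C\delta^2.$$

Each $\nu_p$ has density between $\varepsilon^2$ and $\varepsilon^{-2}$ with respect to $\pi_{t,S}$. Both estimates therefore hold under $\nu_p$, up to constants. Since $X=q(z)+zq'(z)$ and $|p-z|\le7\delta$, we can write

$$\frac{q'(p)}{f_q(p,a)}=\frac{X-q^*(z)}{z\,f_{q^*}(z,a)}+\zeta,\qquad|\zeta|\le C\big(\delta+|q(z)-q^*(z)|\big).$$

Let $s\ge cL\delta$ be the standard deviation of $X$ under $\nu_p$. By the Cauchy–Schwarz inequality,

$$\sigma g'(p)\ge s^2/u-C\delta s\ge cv.$$

Integrating over $[p_i,p_j]$ proves (7).

Call a pair *split* if $S_t$ contains exactly one of its members. The number $m$ of split pairs is binomial with mean $2\rho(1-\rho)K$. By Chebyshev's inequality, $m\ge\rho(1-\rho)K$ except with probability $C/K$.

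Condition on which pairs are split and on the rest of $S_t$, with $m\ge\rho(1-\rho)K$. The recalled members of the split pairs are then determined by $m$ independent fair coins. Let $\psi$ be the conditional probability that $S_t$ is not good.

Form a random chain $S^0,\dots,S^m$. Start with all unfavorable members, and exchange them one at a time in a uniformly random order. Then $S^k$ is uniform among the configurations with $k$ favorable members. So the conditional law of $S_t$ is the mixture of the laws of the $S^k$, with weights

$$w_k=\binom mk2^{-m}\le m^{-1/2}.$$

Call $k$ *central* if $w_k\ge m^{-2}$. The central indices form an interval, and the other indices have total weight at most $2/m$. The probability that some central $S^k$ is not good is at most

$$m^2\sum_kw_k\Pr(S^k\text{ is not good})=m^2\psi.$$

Suppose that every central $S^k$ is good, and follow $\Phi$ along the central part of the chain. Note that $d'+C\delta\le\lambda\Delta/8$. By (7), a step from $[-d',d']$ raises $\Phi$ by at least $cvd$. Once $\Phi$ exceeds $d'$ it stays above $d'$. Indeed, a step from $(d',d'+C\delta]$ goes upward by (7), and a step from a higher value is too short by (6). So the central part of the chain visits $[-d',d']$ at most $1+2d'/(cvd)\le C/v$ times.

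The conditional probability that $|\Phi(S_t)|\le d'$ is therefore at most

$$\frac2m+\frac{C}{v\sqrt m}+m^2\psi.$$

Now average over the conditioning, using $m\le T$ and (Ω2). The resulting bound is $C/K+C/(v\sqrt K)+1/T$. Since $v\sqrt K\ge L^{3/2}$, the lemma follows. ■

#### Prices cannot stay away from the optimum

The *shell* at scale $\Delta$ is $\{p:\Delta\le|p-x|<2\Delta\}$. Fix an integer $J\ge8B_1/\lambda$. Cut each of the two sides of every shell into $J$ equal intervals, and intersect them with $P$. We call the resulting nonempty sets *bins*. There are $M\le CL$ bins.

For a seller $t$, let $\bar R_t$ be her posterior expected revenue function, and put $G_t=\bar R_t-R^*$. If $t\le T$ is controlled and (Ω1) holds, then Lemma 7(a) and Jensen's inequality give

$$\sum_{i<t}G_t(p_i)^2\le u^2H. \tag{8}$$

**Lemma 9** *Suppose $\Omega$ holds and period $t_1\le T$ is controlled. For each scale $\Delta$ there is a $\tau$, with $n\le\tau\le CL^2n$, for which the following holds. If $\tau\le t_1$, then at least $K$ of the first $\tau$ prices are within $\Delta$ of $x$.*

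**Proof.** Divide time into consecutive blocks of $n$ periods. Discard the first block, and consider only blocks completed by $t_1$. In these blocks $|\eta_t|\le\gamma/n\le\delta$.

Fix a bin $I$ in a shell at scale $\Delta_I\ge\Delta$. Call a block *busy* for $I$ if at least $n/(2M)$ of its prices lie in $I$. We show that at most $CL$ blocks are busy for $I$. We may assume that there is at least one.

*The prices in $I$ cluster.* Let $s$ be the last period in these blocks with $p_s\in I$. The first-order condition gives

$$|G_s'(\hat p_s)|=|R^{*\prime}(\hat p_s)|\ge\lambda(\Delta_I-\delta).$$

The function $G_s'$ is $2B_1$-Lipschitz, and every point of $I$ is within $\Delta_I/J+\delta$ of $\hat p_s$. So $G_s'$ has constant sign on $I$, and $|G_s'|\ge\lambda\Delta/2$ there. Let $z_0$ minimize $|G_s|$ on the closure of $I$. Then $|G_s(p)|\ge\frac{\lambda\Delta}{2}|p-z_0|$ for $p\in I$.

Call $I\cap[z_0-\delta,z_0+\delta]$ the *core*. By (8), the number of prices before period $s$ that lie in $I$ but outside the core is at most

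$$\frac{CH}{\Delta^2\delta^2}=\frac{CL^2H^3}{\Delta^4}\le K.$$

Every busy block therefore has at least $n/(2M)-K-1\ge cn/L$ prices in the core. The core is defined with hindsight. This causes no difficulty, because Lemma 8 and (Ω3) hold simultaneously for all locations.

*The spread within the core doubles.* Put $d_k=2^{k-1}d_1$. We claim that the $k$-th busy block contains $K$ disjoint pairs of periods with equal outcomes, prices in the core, and price differences at least $d_k$.

We argue by induction on $k$. Let $t$ be in the $k$-th busy block, and let $U$ be a dyadic interval of length $d_k$ that meets the core. We first show that

$$\Pr(p_t\in U\mid\mathcal F_t)\le CL^{-3/2}. \tag{9}$$

For $k=1$, the tremble alone bounds this probability by $d_1T^\kappa/(2\gamma)\le C/T$. This is the only step of the proof that needs the trembles.

For $k>1$, the induction hypothesis supplies $K$ earlier pairs in the core with differences at least $d=d_{k-1}$. In particular $d\le2\delta$. Condition on $\eta_t$, and pick $z\in(U-\eta_t)\cap P$. If there is no such point, the probability is zero. Otherwise $z$ is within $5\delta$ of some point of the core. So $|z-x|\ge\Delta/2$, and all the paired prices are within $7\delta$ of $z$. Finally, $p_t\in U$ implies $|\hat p_t-z|\le2d$. Lemma 8 now gives (9).

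By (9) and (Ω3), each such $U$ contains at most $CnL^{-3/2}$ prices from this block. On the other hand, at least $cn/L$ of the block's prices lie in the core and have the same outcome. Sort these prices, and pair the $K$ lowest with the $K$ highest.

Suppose one of these pairs differs by less than $d_k$. Then all the middle prices lie in at most two dyadic intervals of length $d_k$ that meet the core. This gives

$$cn/L-2K\le2CnL^{-3/2},$$

which is false because $K\le n/L^2$. The claim follows.

*Counting blocks.* The core has diameter at most $2\delta$, so $2^{k-1}d_1\le2\delta$ whenever a $k$-th busy block exists. Hence $k\le CL$.

Summing over bins, at most $CL^2$ blocks are busy for some bin in a shell at scale $\Delta$ or larger. Choose $\tau\le CL^2n$ so that the first $\tau$ periods contain more than this number of blocks besides the discarded one. If $\tau\le t_1$, one of these blocks is busy for no such bin. At least $n/2\ge K$ of its prices are within $\Delta$ of $x$. ■

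#### Closing the induction

Suppose $\Omega$ holds and $t_1\le T$ is controlled. We show that $t_1+1$ is controlled. Fix a constant $\Gamma\ge1$, a power of $2$, with

$$\lambda\Gamma^2/4>B_1/2+2.$$

Let $\Delta$ be a scale, let $\tau$ be given by Lemma 9, and let $I$ be a bin in the shell at scale $\Gamma\Delta$. We claim that no seller $t\in(\tau,t_1]$ announces a price in $I$ if $I$ already contains $K$ earlier prices.

Suppose one does. By (8), any $K$ earlier prices include one at which $|G_t|\le u\sqrt{H/K}\le\Delta^2$. By Lemma 9, we can choose such a price $p'$ within $\Delta$ of $x$. We can also choose such a price $p''$ in $I$. The optimality of $\hat p_t$ and (1) give

$$\bar R_t(\hat p_t)\ge\bar R_t(p')\ge R^*(x)-\tfrac{B_1}{2}\Delta^2-\Delta^2.$$

We also have $\bar R_t'(\hat p_t)=0$ and $|\hat p_t-p''|\le\Gamma\Delta/J+\delta\le2\Gamma\Delta/J$. Since $2B_1/J^2\le\lambda/4$, (1) gives

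$$\bar R_t(\hat p_t)\le\bar R_t(p'')+\tfrac\lambda4\Gamma^2\Delta^2\le R^*(x)-\tfrac\lambda4\Gamma^2\Delta^2+\Delta^2.$$

These two inequalities contradict the choice of $\Gamma$, which proves the claim.

The shell at scale $\Gamma\Delta$ therefore contains at most

$$\tau+2JK\le CL^7H^4/\Delta^4$$

of the first $t_1$ prices. This bound is trivial if $\tau>t_1$. These prices contribute at most $CL^7H^4$ to $W_{t_1+1}$, and there are at most $CL$ shells. The prices within $\Gamma h$ of $x$ contribute at most $T(\Gamma h)^4=\Gamma^4$. Hence

$$W_{t_1+1}\le CL^8H^4=CL^{96}\le L^{97}.$$

By induction, $W_{T+1}\le L^{97}$ on $\Omega$. Adding the probability that $q^*$ is atypical to the probability that $\Omega$ fails gives at most $CT^{-7/4}\le T^{-3/2}$. This proves (3).

Finally, (1) and the Cauchy–Schwarz inequality give

$$\mathrm{Reg}_T\le\frac{B_1}{2}\Big(T\sum_{t\le T}(p_t-x)^4\Big)^{1/2}.$$

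Part (i) follows from (3) and the Borel–Cantelli lemma, applied with $\lambda=1,\frac12,\frac13,\dots$. Part (ii) follows from (3), since $\mathrm{Reg}_T\le uT$ always. ■

### 5.3 Proof of Proposition 5

For a curve $q$ in this family, the monopoly price is $x=\frac14+\frac{\alpha}{2\beta}$, and the loss from price $p$ is $\beta(p-x)^2$. Fix a pricing rule. Let $\Pr_q$ be the law of play under $q$, and let $\mathcal R(q)$ be the expected regret under $q$.

Put $s=T^{-1/4}$. For $(\alpha,\beta)\in[0.495,0.505]\times[0.95,1.05]$, define $\tilde q(p)=q(p)-s(p-x)$. Its parameters are $(\alpha+s(x-\frac12),\ \beta+s)$. For large $T$, this map of parameters is injective, takes values in the support of the prior, and has Jacobian between $1/2$ and $2$. The monopoly price $\tilde x$ of $\tilde q$ satisfies

$$x-\tilde x=\frac{sx}{2(\beta+s)}\ge\frac s5.$$

By the chain rule for relative entropy,

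$$\mathrm{KL}(\Pr\nolimits_q\,\|\,\Pr\nolimits_{\tilde q})\le Cs^2\,\mathbb E_q\sum_{t\le T}(p_t-x)^2\le C\,\mathcal R(q)/\sqrt T.$$

So for a small constant $c_0$, either $\mathcal R(q)\ge c_0\sqrt T$, or Pinsker's inequality bounds the total variation distance by $1/2$.

In the second case, let $E$ be the event that at least half of the first $T$ prices are within $s/10$ of $x$. Then $\Pr_q(E^c)+\Pr_{\tilde q}(E)\ge1/2$. Regret is at least $cTs^2$ under $q$ on $E^c$, and under $\tilde q$ on $E$.

In both cases $\mathcal R(q)+\mathcal R(\tilde q)\ge c\sqrt T$. Integrating over the smaller rectangle and changing variables proves the proposition. ■

### 5.4 Proof of Corollary 6

Under any pricing rule, the terms $p_ta_t-R^*(p_t)$ are bounded martingale differences given $q^*$. Their average tends to zero almost surely. Long-run average revenue is thus at most $\max_pR^*(p)$, and by Theorem 4(i) random recall attains this value.

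Under the prior (2) with $C_\kappa\sqrt\gamma<1$, Proposition 3(i) and Fatou's lemma give $\liminf_T\mathbb E\,\mathrm{Reg}_T/T>0$ when $\rho=1$. When $0<\rho<1$, Theorem 4(ii) gives $\mathbb E\,\mathrm{Reg}_T/T\to0$. ■
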